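# A Short Derivation of the Average Age of Information over the On–Off Gilbert-Elliott Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter gives a short proof of the formulas of Guan and Xu for the average age of information (AoI) over a Gilbert-Elliott (GE) channel that always delivers in its good state and always erases in its bad state. For Bernoulli or periodic arrivals at a rate below capacity, we show that the average AoI under the first-come-first-served (FCFS) policy is the expected maximum of a sequence whose first term gives the average AoI under the preemptive last-generated-first-served (pLGFS) policy. One gambler's-ruin argument evaluates this maximum, without any queue-length or system-time distribution. This yields the closed-form FCFS formula for Bernoulli arrivals. For periodic arrivals over an aperiodic channel, it replaces the known numerical algorithm by a formula in one root of an explicit polynomial. The generate-at-will formulas are also recovered.

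## I. Introduction

Monitoring and control applications depend on recent data, and the age of information (AoI) measures how old the receiver's data is. Reference [1] computed its average for the basic first-come-first-served (FCFS) queues. Its stationary distribution was studied in [2], and discrete-time queues were treated in [3], [4].

Wireless erasures often come in bursts, which the Gilbert-Elliott (GE) channel models by a two-state Markov chain. Guan and Xu [5] found the average AoI over the on–off GE channel for three arrival models, under both FCFS and the preemptive last-generated-first-served (pLGFS) policy. Their main result [5, Lemma 2] concerns FCFS with Bernoulli arrivals. If the channel has transition probabilities $p,r$ and the arrival rate is $\lambda<r/(p+r)$, the average AoI is

$$
\bar\Delta_{BF}=\frac1\lambda+\frac pr\left[\frac1{p+r}+\frac{\lambda^2}{\big(r-(p+r)\lambda\big)\big(r-(p+r)\lambda+\lambda\big)}\right].\tag{1}
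$$

Their proof takes the joint stationary distribution of queue length and channel state from an earlier paper. It converts this into the system-time distribution by generating functions, finds the conditional distribution of a preemption time, and evaluates a double sum for the gap between the two policies. For periodic arrivals they use a separate numerical algorithm, based on a geometric pattern inferred from the memoryless case.

We know of no other derivation of (1). The one given here omits all of these steps and combines familiar ideas. Reference [6] describes an age violation through the first packet generated in a time window, and uses a max-plus formula to bound the AoI tail for periodic arrivals. References [7], [8] bound the AoI over Markov channels, the latter using martingales. Our pLGFS identity is a slotted analogue of the decomposition of age into renewal ages in [9]. The backward description of a queue is due to Loynes [10]. The exponential martingale method, and its exactness when overshoots are memoryless, are classical [11], [12]. What we add is to count good slots backward from the observation time while counting packets backward from the start of the window. The AoI then becomes a maximum that can be computed exactly.

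The contributions of this letter are as follows.

- We prove (1), and the other closed-form averages of [5], for symmetric and asymmetric channels. The proof of (1) consists of Lemmas 1, 2 and 4 and uses no result from queueing theory.
- For periodic arrivals below capacity over an aperiodic channel, the same two tools express the FCFS average through one polynomial root. They also prove the geometric pattern used in [5].

## II. System Model

We use the model of [5]. Time is slotted. A packet is generated at the start of a slot and can be delivered at the end of that slot. There are three arrival models.

- *Bernoulli arrival:* each slot independently contains an arrival with probability $\lambda\in(0,1]$.
- *Periodic arrival:* arrivals are $K$ slots apart, and we put $\lambda=1/K$.
- *Generate-at-will arrival:* a packet is generated in every slot under pLGFS. Under FCFS, one is generated in the first slot and in the slot after each delivery.

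The two policies are the following.

- *pLGFS:* only the newest packet is kept, and it is sent until it is delivered or replaced.
- *FCFS:* packets wait in an infinite buffer, and the oldest is sent until it is delivered.

The channel $GE(p,r)$ moves from good to bad with probability $p$ and from bad to good with probability $r$. It is independent of the Bernoulli or periodic arrivals. A transmission succeeds exactly when its slot is good, so the capacity is $r/(p+r)$. The memory is $\eta=1-p-r$.

Throughout, $p,r\in(0,1]$. For periodic arrivals we exclude the alternating channel $p=r=1$, which lies outside the range $\eta\in[0,1)$ studied in [5]. (If $p=0$, erasures eventually stop and the formulas are immediate.)

The system starts empty in slot 1, in either channel state. The AoI $\Delta_t$ is $t$ minus the generation slot of the newest packet delivered before slot $t$. Its values before the first delivery do not matter. The average AoI $\bar\Delta$ is the almost sure limit of $T^{-1}\sum_{t=1}^T\Delta_t$.

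We extend the channel and the Bernoulli or periodic arrivals to stationary processes on all integer slots, giving periodic arrivals a uniform phase. The channel state and the arrival indicator, or phase, form an irreducible finite Markov chain, so the ergodic theorem applies. A prescribed initial state and phase have positive probability, so almost sure conclusions remain valid for them.

Let $t-R_0(t)>t-R_1(t)>\cdots$ be the good slots before slot $t$. Write $R_j=R_j(0)$ and $M_j=R_j-R_{j-1}$. A stationary two-state chain is reversible, so the channel read backward is again $GE(p,r)$. Hence $M_1,M_2,\ldots$ are independent copies of a variable $M$, independent of $R_0$, and for $m\ge1$,

$$
\mathbb P(R_0>m)=\frac{p}{p+r}(1-r)^{m-1},\qquad \mathbb P(M>m)=p(1-r)^{m-1}.\tag{2}
$$

Summing these tails gives

$$
\mathbb E[R_0]=1+\frac{p}{r(p+r)},\qquad \mathbb E[M]=1+\frac pr.\tag{3}
$$

## III. The AoI as a Maximum

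In this section, we first express the average AoI as an expected maximum and then find the distribution needed to evaluate it.

### A. A common expression for both policies

Let $A_0\ge0$ be the first arrival slot at or after slot 0. Let $A_1>A_2>\cdots$ be the arrival slots before slot 0, which are negative.

**Lemma 1.** For Bernoulli or periodic arrivals over $GE(p,r)$, the averages under pLGFS and FCFS are

$$
\bar\Delta_L=\mathbb E[A_0+R_0],\qquad
\bar\Delta_F=\mathbb E\Big[\sup_{j\ge0}\,(A_j+R_j)\Big],\tag{4}
$$

where the second identity assumes $\lambda<r/(p+r)$.

*Proof:* Call a packet *covered* at time $t$ if it or a later packet is delivered before slot $t$. Let $s_0$ be its generation slot, and let $s_1>s_2>\cdots$ be those of its predecessors. The condition

$$
s_j+R_j(t)\le t\tag{5}
$$

says that at least $j+1$ of the slots $s_j,\ldots,t-1$ are good. Under pLGFS, the packet is covered exactly when (5) holds for $j=0$.

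Under FCFS, it is covered exactly when (5) holds for every $j$. The conditions are necessary because the packets generated at $s_j,\ldots,s_0$ need $j+1$ good slots. Conversely, suppose that $s_0<t$ and the packet is undelivered. Take the least $j$ for which the arrival at $s_j$ found the buffer empty. The buffer is occupied throughout $s_j,\ldots,t-1$, so each good slot there delivers one of the $j$ nearest predecessors. Thus (5) fails for this $j$.

Now apply the same conditions to the two-sided input, and let $\Delta_t^*$ be the age of the newest packet satisfying them. This process is stationary. It equals $\Delta_t$ for all large $t$, because arrivals before slot 1 eventually have no effect (Appendix A). The ergodic theorem gives $\bar\Delta=\mathbb E[\Delta_0^*]$.

If a packet satisfies the conditions, so do all earlier packets. Therefore $\Delta_n^*\le n$ exactly when the packet generated at $A_0$ satisfies them at time $n$. Under FCFS, for $n\ge0$,

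$$
\begin{aligned}
\mathbb P(\Delta_0^*\le n)=\mathbb P(\Delta_n^*\le n)
&=\mathbb P\big(A_j+R_j(n)\le n\text{ for all }j\big)\\
&=\mathbb P\big(A_j+R_j\le n\text{ for all }j\big).
\end{aligned}
$$

The last step holds because the channel is stationary and independent of the arrivals. So $\Delta_0^*$ is distributed as $\sup_j(A_j+R_j)$. For pLGFS, keep only $j=0$. ∎

### B. Distribution of the random-walk maximum

Let $X_1,X_2,\ldots$ be independent copies of a positive integer variable $X$, independent of the channel, with $\mathbb E[X]>\mathbb E[M]$. Put

$$
S_k=\sum_{j=1}^k(M_j-X_j),\qquad L=\sup_{k\ge0}S_k,
$$

where $S_0=0$.

**Lemma 2.** Suppose that $c\in(0,1)$ and $\theta=1-r+rc$ satisfy

$$
\Big(1-p+\frac pc\Big)\,\mathbb E[\theta^{X-1}]=1.\tag{6}
$$

Then $\mathbb P(L>n)=c\,\theta^n$ for every integer $n\ge0$.

*Proof:* By (2), the excess of $M$ over any level $m\ge1$ is geometric with parameter $r$. Hence

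$$
\mathbb E[\theta^{m-M};M>m]=\mathbb P(M>m)\sum_{i\ge1}r(1-r)^{i-1}\theta^{-i}=\frac{\mathbb P(M>m)}{c}.\tag{7}
$$

Taking $m=1$ gives $\mathbb E[\theta^{1-M}]=1-p+p/c$. So (6) says that $\mathbb E[\theta^{X-M}]=1$, and $\theta^{-S_k}$ is a martingale.

Let $\tau$ be the first $k$ with $S_k>n$. On $\{\tau\ge k\}$, condition on the first $k-1$ steps and on $X_k$, and put $m=n-S_{k-1}+X_k\ge1$. Then $\tau=k$ means $M_k>m$, and $S_k-n=M_k-m$. Optional stopping at $\min(\tau,k)$ and (7) now give

$$
1=\frac{\mathbb P(\tau\le k)}{c\,\theta^n}+\mathbb E[\theta^{-S_k};\tau>k].
$$

The last integrand is at most $\theta^{-n}$, and it tends to zero because $S_k\to-\infty$ almost surely. Letting $k\to\infty$ yields $\mathbb P(\tau<\infty)=c\,\theta^n$. ∎

## IV. The AoI with Bernoulli Arrivals

Here $A_j=-(X_1+\cdots+X_j)$ for $j\ge1$, and the variables $A_0+1,X_1,X_2,\ldots$ are independent and geometric on $\{1,2,\ldots\}$ with parameter $\lambda$.

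### A. Average AoI under pLGFS

**Lemma 3** ([5, Lemma 1])**.** For Bernoulli arrivals of rate $\lambda$ over $GE(p,r)$, the pLGFS average is

$$
\bar\Delta_{BL}=\frac1\lambda+\frac{p}{r(p+r)}.\tag{8}
$$

*Proof:* Insert $\mathbb E[A_0]=1/\lambda-1$ and (3) into (4). ∎

### B. Average AoI under FCFS

We can now prove the main result.

**Lemma 4** ([5, Lemma 2])**.** For Bernoulli arrivals of rate $\lambda<r/(p+r)$ over $GE(p,r)$, the FCFS average is given by (1).

*Proof:* For $j\ge1$ we have $A_j+R_j=R_0+S_j$. Since $A_0\ge0=S_0$, the supremum in (4) equals $R_0+\max(A_0,L)$. Thus

$$
\bar\Delta_{BF}=\bar\Delta_{BL}+\mathbb E[(L-A_0)^+].\tag{9}
$$

Put $d=r-(p+r)\lambda>0$ and choose $c=\dfrac{p\lambda}{r(1-\lambda)}\in(0,1)$. Then

$$
1-\theta=\frac{d}{1-\lambda},\qquad
\mathbb E[\theta^{X-1}]=\mathbb E[\theta^{A_0}]=\frac{\lambda}{1-(1-\lambda)\theta}=\frac{\lambda}{d+\lambda}.
$$

Also $1-p+p/c=(d+\lambda)/\lambda$, so (6) holds. As $A_0$ is independent of $L$, Lemma 2 gives

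$$
\mathbb E[(L-A_0)^+]=\sum_{n\ge0}\mathbb P(L>A_0+n)
=\frac{c}{1-\theta}\,\mathbb E[\theta^{A_0}]
=\frac{p\lambda}{rd}\cdot\frac{\lambda}{d+\lambda}.
$$

Adding (8) gives (1). ∎

The last term of (9) is the gap between the two policies that [5] computes through preemption times. On the symmetric channel $p=r=(1-\eta)/2$, we have $\frac{p}{r(p+r)}=1+\frac{\eta}{1-\eta}$. For $\lambda<1/2$, this recovers the dependence on memory found in [5]:

$$
\bar\Delta_{BF}=\underbrace{\frac1\lambda+1+\frac{\eta}{1-\eta}}_{\bar\Delta_{BL}}
+\frac{4\lambda^2}{(1-2\lambda)(1-\eta)\big(1-(1-2\lambda)\eta\big)}.
$$

At or above capacity, the FCFS average is infinite (Appendix B).

## V. The AoI with Generate-at-Will Arrivals

In this model every good slot delivers a packet, so the AoI can be read directly from the channel.

**Lemma 5** ([5, (24) and Lemma 3])**.** For generate-at-will arrivals over $GE(p,r)$, the pLGFS and FCFS averages are

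$$
\bar\Delta_{wiL}=1+\frac{p}{r(p+r)},\qquad
\bar\Delta_{wiF}=1+\frac pr+\frac{p}{r(p+r)}.\tag{10}
$$

*Proof:* Take $t$ after the second delivery. The newest received packet was delivered in slot $t-R_0(t)$. Under pLGFS it was generated in that slot, so $\Delta_t=R_0(t)$. Under FCFS it was generated in slot $t-R_1(t)+1$, so $\Delta_t=R_1(t)-1$. Apply the ergodic theorem and (3). ∎

## VI. The AoI with Periodic Arrivals

Here $A_0$ is uniform on $\{0,\ldots,K-1\}$ and $A_j=A_0-jK$.

### A. Average AoI under pLGFS

**Lemma 6** ([5, Lemma 4])**.** For arrivals of period $K$ over $GE(p,r)$ with $p+r<2$, the pLGFS average is

$$
\bar\Delta_{pL}=\frac{K+1}{2}+\frac{p}{r(p+r)}.\tag{11}
$$

*Proof:* Insert $\mathbb E[A_0]=(K-1)/2$ and (3) into (4). ∎

### B. Average AoI under FCFS

Algorithm 1 of [5] computes this average from a recursively generated table of channel probabilities, a nonlinear equation and a $3\times3$ linear system. One scalar equation is enough.

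**Lemma 7.** For arrivals of period $K>1+p/r$ over $GE(p,r)$ with $p+r<2$, the FCFS average is

$$
\bar\Delta_{pF}=\frac{K+1}{2}+\frac{p}{r(p+r)}+\frac{c}{r(1-c)},\tag{12}
$$

where $c$ is the unique solution in $[0,1)$ of

$$
c=\big(p+(1-p)c\big)(1-r+rc)^{K-1}.\tag{13}
$$

*Proof:* The right side $f(c)$ of (13) is convex on $[0,1]$, with $f(0)\ge0$, $f(1)=1$ and $f'(1)=1-p+(K-1)r>1$. It therefore has exactly one fixed point in $[0,1)$.

Take $X=K$. The supremum in (4) equals $A_0+R_0+L$, so $\bar\Delta_{pF}=\bar\Delta_{pL}+\mathbb E[L]$. If $r<1$, then $f(0)>0$, so $c>0$ and (13) is condition (6). Lemma 2 gives

$$
\mathbb E[L]=\frac{c}{1-\theta}=\frac{c}{r(1-c)}.
$$

If $r=1$, then $c=0$, and $L=0$ because $M\le2\le K$. ∎

*Remark.* Although (12) does not need it, the geometric pattern in [5, (53)–(54)] follows too. Assume also $r<1$, and put $\beta=\theta^K$. Let $Q$ be the stationary backlog found by an arrival in slot 0. For $n\ge1$, applying (5) to the packet generated at $-nK$ shows that $Q\ge n$ exactly when $R_0+L>nK$.

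If slot 0 is good, $R_0$ is distributed as $M$. Splitting off the first step of the walk shows that $(R_0-K+L)^+$ is then distributed as $L$. If slot 0 is bad, $R_0$ is geometric with parameter $r$, and $R_0+L$ exceeds $m$ with probability

$$
(1-r)^m+\sum_{i=1}^m r(1-r)^{i-1}c\,\theta^{m-i}=\theta^m.
$$

Hence $\mathbb P(Q\ge n\mid\text{good})=c\beta^{n-1}$ and $\mathbb P(Q\ge n\mid\text{bad})=\beta^n$.

## VII. Numerical Results

The table evaluates (1), (8) and (10)–(12) on the symmetric channel with $\lambda=1/3$ and $K=3$, the parameters used in [5]. The entries are values of the formulas, not simulation results.

| Arrival model | Policy | $\eta=0$ | $\eta=0.5$ | $\eta=0.8$ |
|---|---|---|---|---|
| Bernoulli | pLGFS | 4 | 5 | 8 |
| Bernoulli | FCFS | 5.333 | 8.200 | 17.091 |
| Generate-at-will | pLGFS | 2 | 3 | 6 |
| Generate-at-will | FCFS | 3 | 4 | 7 |
| Periodic | pLGFS | 3 | 4 | 7 |
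| Periodic | FCFS | 3.618 | 6.541 | 15.514 |

For $\eta=0$, equation (13) reads $8c=(1+c)^3$. Thus $c=\beta=\sqrt5-2$ and $\mathbb P(Q=0)=3-\sqrt5$, in agreement with [5, Example 1].

## VIII. Conclusion

For Bernoulli or periodic arrivals below capacity over the on–off GE channel, the stationary FCFS age is distributed as $\sup_j(A_j+R_j)$, and the pLGFS age as the term $j=0$. Bad periods have geometric length, so one stopping argument evaluates the supremum. Every term contains the time $R_0$ since the last good slot. This explains why the penalty $\eta/(1-\eta)$ of the symmetric channel appears under both policies.

## Appendix A: The Initial Condition

We show that $\Delta_t=\Delta_t^*$ for all large $t$, almost surely. Under pLGFS the condition involves no predecessor, so equality holds after the first delivery.

For FCFS, let $W(s,t)$ be the number of good slots minus the number of arrivals in $s,\ldots,t-1$. Since $\lambda<r/(p+r)$, the ergodic theorem gives $\inf_{s\le0}W(s,1)>-\infty$ and $W(1,t)\to\infty$. So for all large $t$,

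$$
W(s,t)=W(s,1)+W(1,t)\ge0\quad\text{for every }s\le0.
$$

If $s_j\le0<s_0<t$, the slots $s_j,\ldots,t-1$ contain at least $j+1$ arrivals, and hence at least $j+1$ good slots. The extra conditions (5) imposed by the two-sided input therefore hold automatically. Once a delivery has also occurred, $\Delta_t=\Delta_t^*$. ∎

## Appendix B: Rates at or above Capacity

Consider FCFS with Bernoulli or periodic arrivals of rate $\lambda\ge r/(p+r)$. Define $\Delta_t^*$ using only the conditions (5) with $j\le J$. After $J+1$ deliveries, the newest delivered packet satisfies them, so $\Delta_t\ge\Delta_t^*$. By the computation in Lemma 1, the lower limit of the time-averaged AoI is at least $\mathbb E[\max_{j\le J}(A_j+R_j)]$.

The sequence $(A_j+R_j)_{j\ge1}$ is a random walk whose steps have mean $\mathbb E[M]-1/\lambda\ge0$ and are not identically zero. Such a walk is almost surely unbounded above [12, Ch. XII]. By monotone convergence, the bound tends to infinity with $J$. ∎
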